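# A Dichotomy for Inferences in Polytree-Shaped Semi-Qualitative Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-qualitative probabilistic network (SQPN) is a Bayesian network in which some tables are known only through sign constraints. Inference asks whether given evidence moves the probability of a query in the same direction in every compatible distribution. For binary polytrees, de Campos and Cozman (2013) gave a polynomial-time algorithm for one observation and proved coNP-hardness when the number of observations grows with the network. We determine the complexity for every fixed bound $k$ on the number of observations and $d$ on the number of parents per node. Inference takes polynomial time if $k=1$, or if $k=2$ and $d\le2$. It is strongly coNP-complete in all other cases. In particular, three observations make it hard on a directed path with one extra leaf. We obtain a second complete classification for networks in which every arc has a sign. We also show that, with no bound on $k$, inference is at least as hard as comparing a sum of square roots with an integer.

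## Introduction

Qualitative probabilistic networks replace numerical tables by order relations between probabilities (Wellman 1990), and they support fast reasoning by sign propagation (Druzdzel and Henrion 1993). Semi-qualitative networks let numerical and qualitative nodes coexist (Parsons and Dohnal 1993; Renooij and van der Gaag 2002). Exact inference in them is $\mathsf{NP}^{\mathsf{PP}}$-hard on general graphs (de Campos and Cozman 2005). In the related setting of separately specified credal networks, posterior bounds can be computed efficiently on binary polytrees (Fagiuoli and Zaffalon 1998), but are NP-hard to compute on trees with one ternary variable (Mauá et al. 2014). An SQPN query is of a different kind, because it compares a posterior and a prior that depend on the same unknown tables.

The closest work is that of de Campos and Cozman (2013). They solve the case of one observation on binary polytrees, and they prove coNP-hardness for multiple observations. Their reduction uses an observation for each item of a PARTITION instance, nodes with three parents, and numbers with polynomially many bits. It leaves open every fixed number of observations above one, as well as the case of trees. We know of no later work that settles these cases.

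This paper settles all of them. For at most $k$ observations and at most $d$ parents per node, the complexity is as follows.

| | $d=1$ or $d=2$ | fixed $d\ge3$ |
|---|---|---|
| $k=1$ | P (known) | P (known) |
| $k=2$ | **P** | **strongly coNP-complete** |
| fixed $k\ge3$ | **strongly coNP-complete** | **strongly coNP-complete** |

If every arc has a sign, the lower left entry becomes P and the others are unchanged. Directed paths are tractable for any number of observations. Finally, we point out a gap in the earlier argument for membership in coNP. We close it for fixed $k$ and $d$, and show that closing it for unbounded $k$ would resolve a long-standing question about sums of square roots.

## Semi-Qualitative Probabilistic Networks

All variables are binary. We code the higher value as $+1$ and the lower value as $-1$, so the distribution of $X$ is described by its *mean* $\mathbb E[X]=2P(X=1)-1$. The *table* of a node is the function $T$ that gives its conditional mean, a number in $[-1,1]$, for each configuration of its parents.

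A positive, negative or zero *influence* of a parent says that $T$ is respectively nondecreasing, nonincreasing or constant in that parent. A positive, negative or zero *additive synergy* of two parents says that
$$T(1,1,\mathbf z)+T(-1,-1,\mathbf z)-T(1,-1,\mathbf z)-T(-1,1,\mathbf z)$$
is respectively nonnegative, nonpositive or zero for all configurations $\mathbf z$ of the other parents.

**Definition 1** *An SQPN $\mathcal N$ is an acyclic digraph in which each node is either* numerical, *with a given rational table, or* qualitative, *with a possibly empty list of influences and additive synergies. We write $P\in\mathcal N$ if $P$ is the distribution of a Bayesian network obtained by giving each qualitative node a table that satisfies its list.*

An omitted, or *ambiguous*, assessment imposes no constraint. In particular, an ambiguous root may have any mean. The network is a *polytree* if its underlying undirected graph has no cycle.

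**Definition 2** *An SQPN is* signed *if every numerical table satisfies a positive or negative influence for each parent, and every qualitative node lists an influence for each parent.*

**Definition 3** *Given $\mathcal N$, a query node $Q$, and an observation $\mathbf e$ of a non-empty set of other nodes,* `SQPN-NEGINF` *asks whether $P(Q=1\mid\mathbf e)\le P(Q=1)$ for all $P\in\mathcal N$ with $P(\mathbf e)>0$.* `SQPN-POSINF` *asks the same with $\ge$.*

Exchanging the states of $Q$ turns one problem into the other. It preserves the graph and the property of being signed, so our proofs treat only `SQPN-NEGINF`. Put
$$D(P)=\mathbb E[Q\,\mathbf 1_{\mathbf e}]-\mathbb E[Q]\,P(\mathbf e).\tag{1}$$
The answer is NO exactly when $D(P)>0$ for some $P\in\mathcal N$. We call such a $P$ a *witness*. Hardness is *strong* if it persists when all numerators and denominators are written in unary.

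## Complexity Results

We first reduce a polytree to a bounded number of chains and study the sets of affine maps that chains can realize. The second part derives the algorithms. The third part proves the matching completeness results, and the last part considers unboundedly many observations. Unless stated otherwise, $k$ and $d$ are fixed positive integers.

We use the following result of Renegar (1992): *for a fixed number of variables and a fixed degree bound, one can decide in polynomial time whether a Boolean combination of polynomial inequalities with rational coefficients has a real solution.*

### Chains and Affine Maps

We prepare an instance in three steps. They preserve the answer, the polytree property, the bounds $k$ and $d$, and signedness.

1. Give the query and each observed node a new child that deterministically copies or negates it, and move the query and the observations to these children. We may thus assume that $Q,E_1,\dots,E_k$ each have one parent and no child, and that all observed values are $+1$. Call these nodes *terminals*.
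2. Delete every node that has no directed path to a terminal.
3. If the graph is disconnected, add an arc from the parent of $Q$ to one root in each other component. The former root ignores its new parent, either through its table or through a zero influence.

The *core* is the smallest undirected subtree containing the terminals. Its leaves are the terminals. Every other core node has a child in the core, because its directed path to a terminal stays in the core.

Each component outside the core is attached to it by one arc, and by Step 2 all its arcs point towards the core. We call the tail of the attaching arc a *side parent*. Side parents are mutually independent, and their means depend on disjoint sets of tables.

Each of these means ranges over an interval, which we find by interval propagation as in Fagiuoli and Zaffalon (1998). A qualitative node has range $[-1,1]$, because constant tables satisfy all assessments. The mean of a numerical node is multi-affine in the means of its parents, so its extremes occur at their endpoints. Every endpoint is a mean in a Bayesian network whose table entries are input numbers or $\pm1$, so it has polynomial bit length. Summing out the outside components leaves a network on the core, with each table averaged over its side parents.

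From now on, parents and children are counted in the core. A *junction* is a node with no parent or with at least two. The remaining nodes are partitioned into *chains*: maximal directed paths $X_1\to\dots\to X_m$ in which each node has exactly one parent and each node except possibly $X_m$ has exactly one child.

The averaged table of a chain node $X_i$ is an affine map $f_i(z)=a_iz+b_i$ with $|a_i|+|b_i|\le1$. We identify this map with the point $(a_i,b_i)$ and call $a_i$ its *slope*. Let $R_i$ be the set of possible $f_i$.

* If $X_i$ is numerical, $R_i$ is the image of the box of means of its side parents under a multi-affine map.
* If $X_i$ is qualitative, $R_i$ consists of all $(a,b)$ with $|a|+|b|\le1$ whose slope obeys the influence, if any, of the core parent. Indeed, averaging preserves that influence. Conversely, a table that ignores the side parents satisfies all other influences and all additive synergies with equality.

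In both cases $R_i$ is the image of a unit cube of dimension at most $d+1$ under a rational multi-affine map. For a qualitative node, take $s,t\in[0,1]$ and use $\pm sz+(1-s)(2t-1)$ for a positive or negative influence, $2t-1$ for a zero influence, and the map with values $2s-1$ and $2t-1$ at $\pm1$ for an ambiguous one. We call the coordinates of this cube the *coordinates* of $X_i$.

Summing out $X_1,\dots,X_{m-1}$ gives $X_m$ the table $f=f_m\circ\dots\circ f_1$. This *chain map* is
$$f(z)=Az+B,\qquad A=\prod_i a_i,\qquad B=\sum_i b_i\prod_{j>i}a_j.\tag{2}$$
It is multi-affine in the coordinates of the chain and ranges over $R=R_m\circ\dots\circ R_1$. A chain is *shared* if its last node is an ancestor both of $Q$ and of an observed node.

**Lemma 4** *There are at most $2k$ junctions and $4k$ chains. The quantity $D$ is a polynomial in the chain maps, the junction tables, and the means of the junctions' side parents. Its degree and number of variables are bounded in terms of $k$ and $d$, and it can be computed in polynomial time. It is affine in the map of each chain that is not shared.*

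**Proof** The core has one arc fewer than it has nodes, and it has $k+1$ sinks. Hence the sum of (out-degree minus one) over its non-sinks is $k$. At most $k$ nodes therefore have two or more children, and these include all roots of the core. Likewise, the sum of (in-degree minus one) over non-roots is at most $k-1$. So at most $k-1$ nodes have two or more parents, and together they have at most $2k-2$ parents. This bounds the junctions.

A chain ends at a terminal, at a node with several children, or at a parent of a node with several parents. There are thus at most $(k+1)+k+(2k-2)\le4k$ chains.

After summing out the chain interiors, we have a network with at most $6k$ nodes, in which we expand (1) directly. Every probability is affine in each single chain map. If a chain is not shared, at least one of $\mathbb E[Q]$ and $P(\mathbf e)$ does not depend on its map. $\square$

The variables of different chains and junctions can be chosen independently, and those of a junction range over an explicit polytope. What remains is to understand the sets $R$. The next lemma uses a halving argument in the style of Gusfield's (1980) bound for parametric shortest paths.

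**Lemma 5** *For a chain with $m$ nodes, $\operatorname{conv}R$ is a polygon with $O(2^dm^3)$ vertices. In polynomial time one can compute these vertices and a connected union of line segments $\Gamma\subseteq R$ that contains them all.*

**Proof** For a finite set $F$ of affine maps, let $U_F(z)=\max_{f\in F}f(z)$ and $L_F(z)=\min_{f\in F}f(z)$, for $z\in\mathbb R$. A vertex of $\operatorname{conv}F$ is the unique maximizer over $F$ for an open set of directions. It is therefore a linear piece of $U_F$ or of $L_F$.

Let $G$ and $H$ be finite sets of affine maps. Split $G$ into $G^+$, with nonnegative slopes, and $G^-$, with negative slopes. Omitting a term if its class is empty, we have
$$U_{G\circ H}=\max\{U_{G^+}\circ U_H,\ U_{G^-}\circ L_H\}.$$
A level set of the convex function $U_H$ has at most two boundary points. Each breakpoint of $U_{G^+}$ thus adds at most two breakpoints to those of $U_H$, and the first term has at most $|H|+2|G^+|$ pieces. Since $L_H$ is concave, the second term has at most $|H|+2|G^-|$ pieces. Hence $U_{G\circ H}$ uses at most $2(|G|+|H|)$ distinct lines. The same holds for $L_{G\circ H}$, so $\operatorname{conv}(G\circ H)$ has at most $4(|G|+|H|)$ vertices.

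Composition is affine in each argument. We can therefore compute the hull for a chain by computing the hulls for its two halves, composing all pairs of vertices, and taking a planar convex hull. For a single node we use the images of the at most $2^{d+1}$ corners of its cube. The bound on the number of vertices grows by a factor of $8$ at each of the $\lceil\log_2m\rceil$ levels. Every computed point is the image of a corner of the cube of its subchain, so it has polynomial bit length.

Keep such a corner for each final vertex. Join these corners in sequence, changing one coordinate at a time. By multi-affinity, each cube edge on this walk maps onto a segment in $R$. Their union is $\Gamma$. $\square$

**Lemma 6** *If $d\le2$ and $R$ does not contain both a positive and a negative slope, then $R$ is convex.*

**Proof** Every $R_i$ is convex, because a numerical chain node has at most one side parent. If some $R_i$ has only zero slopes, then $R$ is a connected set of constant maps and is convex. Otherwise, by (2), no $R_i$ contains slopes of opposite signs.

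By induction it suffices to show that $G\circ H$ is convex when $G$ and $H$ are convex and $G$ has no slopes of opposite signs. Take $g_0,g_1\in G$ with slopes $a_0,a_1$, take $h_0,h_1\in H$, and let $0\le\lambda\le1$. Then
$$(1-\lambda)\,g_0\circ h_0+\lambda\,g_1\circ h_1=\big((1-\lambda)g_0+\lambda g_1\big)\circ\big((1-\mu)h_0+\mu h_1\big),$$
where $\mu=\lambda a_1/((1-\lambda)a_0+\lambda a_1)\in[0,1]$. If the denominator vanishes, so do both of its terms, and any $\mu\in[0,1]$ works. $\square$

The last lemma of this part provides short certificates. Its change of variables resembles the realization weights used for game trees (Koller, Megiddo, and von Stengel 1994).

**Lemma 7** *Every $f\in R$ is attained by a choice of coordinates that lie in $\{0,1\}$ at all but at most two nodes of the chain.*

**Proof** Write $f=(A,B)$. Suppose first that $A=0$. In any representation of $f$, some node $X_i$ has slope zero. The nodes before it are irrelevant, so we set their coordinates to $0$. With $f_i$ fixed, $B$ is a real multi-affine function of the coordinates after $X_i$. Its minimum and maximum occur at corners, and every intermediate value occurs on a path of cube edges between them. Hence at most one node besides $X_i$ needs a fractional coordinate.

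Now let $A\ne0$, and choose a representation with the fewest fractional coordinates. Suppose that three distinct nodes $X_{i_1},X_{i_2},X_{i_3}$ have fractional coordinates $t_1,t_2,t_3$. Fix all other coordinates.

We define affine functions $c_i(y)$ and $h_i(y)$ of $y\in\mathbb R^3$ by downward recursion from $c_m=1$. If $i$ is none of the $i_j$, let $c_{i-1}=a_ic_i$ and $h_i=b_ic_i$. If $i=i_j$, write $a_i=\alpha+\alpha't_j$ and $b_i=\beta+\beta't_j$, and let
$$c_{i-1}=\alpha c_i+\alpha'y_j,\qquad h_i=\beta c_i+\beta'y_j.$$
Whenever $y_j=t_jc_{i_j}(y)$ for $j=1,2,3$, we have $c_i(y)=\prod_{l>i}a_l$, and by (2) the chain map is $(c_0(y),\sum_ih_i(y))$. Our representation corresponds in this way to a point $y^*$.

An affine map from $\mathbb R^3$ to $\mathbb R^2$ is constant on some line through $y^*$. Take such a line for $(c_0,\sum_ih_i)$. Let $J$ be its maximal open interval around $y^*$ on which $c_{i_j}(y)\ne0$ and $0<y_j/c_{i_j}(y)<1$ for all $j$. Throughout $J$, the coordinates $t_j=y_j/c_{i_j}(y)$ represent $f$.

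All slopes have absolute value at most one. On $J$ we therefore have $|A|\le|c_{i_j}(y)|\le1$ and $|y_j|\le1$. So $J$ is bounded, and the $c_{i_j}$ remain nonzero at its endpoints. At an endpoint, the coordinates still represent $f$ and some $t_j$ is $0$ or $1$. This contradicts minimality. $\square$

### Tractable Cases

**Theorem 8** *On polytrees with at most $k$ observations and at most $d$ parents per node,* `SQPN-NEGINF` *and* `SQPN-POSINF` *are solvable in polynomial time in each of these cases: (a) $k=1$; (b) $k=2$ and $d\le2$; (c) $k$ is any constant, $d\le2$, and the network is signed.*

Case (a) is due to de Campos and Cozman (2013), whose algorithm for it is faster. We include it because it follows from the same argument.

**Proof** The algorithm has three steps.

1. Compute the junctions, the chains and the polynomial $D$ of Lemma 4.
2. Apply Lemma 5 to each chain. If $d\le2$ and no two hull vertices have slopes of opposite signs, set $R^*=\operatorname{conv}R$. Otherwise set $R^*=\Gamma$.
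3. Decide whether $D>0$ is possible with each chain map in its set $R^*$ and the junction variables in their polytopes.

Each $R^*$ is described by polynomially many linear conditions on two variables. Step 3 therefore takes polynomial time by Renegar's theorem. By Lemma 6, $R^*=R$ in the first alternative of Step 2. So $R^*\subseteq R$ always holds, and any solution in Step 3 gives a witness.

Conversely, suppose that a witness exists. We move its chain maps into the sets $R^*$ one at a time, keeping all other variables fixed and keeping $D>0$. If a chain is not shared, $D$ is affine in its map, so some hull vertex will do. In case (c), no $R_i$ has slopes of opposite signs, so $R^*=R$ for every chain. It remains to treat a shared chain when $k\le2$.

Let $C$ be the last node of such a chain, and say that $C$ is an ancestor of $Q$ and of an observed node $E$. Deleting the arc into $C$ splits the core. The part without $C$ must contain a third terminal $E'$. This is impossible in case (a), so we are in case (b).

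The core now has three leaves, so it has one node of degree three and none of larger degree. That node is where the directed paths from $C$ to $Q$ and to $E$ separate. It must be $C$ itself, since otherwise the chain could be extended past $C$. Hence $Q$, $E$ and $E'$ are independent given $C$. Write
$$\mathbb E[Q\mid C=z]=\sigma z+\sigma',\qquad P(E=1\mid C=z)=\lambda+\mu z,\qquad |\mu|\le\lambda.$$

Let $t$ and $t'$ be the means of the parent of the chain's first node before and after conditioning on $E'=1$. This event has positive probability because $D>0$. None of these quantities depends on the chain map $f$. The corresponding means of $C$ are $f(t)$ and $f(t')$. Since $C^2=1$, Equation (1) gives
$$D=\sigma P(E'=1)\,\big[\lambda f(t')+\mu-f(t)\big(\lambda+\mu f(t')\big)\big].$$
As $D>0$, we have $\sigma\ne0$ and $\lambda>0$. Put $s=\operatorname{sign}\sigma$, $u=sf(t')$, $v=sf(t)$ and $\gamma=s\mu/\lambda\in[-1,1]$. Then $(u,v)\in[-1,1]^2$ is linear in $f$, and $D$ is a fixed positive multiple of
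$$G(u,v)=u-v+\gamma(1-uv).$$

If $R^*=R$ there is nothing to prove. Otherwise the hull vertices have slopes of both signs, and there are three possibilities.

* *$\gamma\le0$.* The part of the square where $G\le0$ is convex. For $\gamma=-1$ it is the whole square, since $G=(u-1)(1+v)$. For $-1<\gamma\le0$ it is given by $v\ge(u+\gamma)/(1+\gamma u)$, and the right-hand side is convex in $u$. As $G>0$ somewhere on $R$, it follows that $G>0$ at some hull vertex.
* *$\gamma>0$ and $t'\ne t$.* Here $u-v=sA(t'-t)$, where $A$ is the slope of $f$. Some hull vertex has $u>v$, and there $G>0$ because $uv\le1$.
* *$\gamma>0$ and $t'=t$.* Now $G$ depends only on $f(t)$. The set $\Gamma$ is connected and contains all hull vertices, so the linear functional $f\mapsto f(t)$ has the same range on $\Gamma$ as on $R$.

In each case some $f\in R^*$ keeps $D>0$. $\square$

**Corollary 9** *If the graph is a directed path, both problems are solvable in polynomial time for any number of observations.*

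**Proof** Let $\mathbf e'$ retain only the nearest observation on each side of $Q$. Then $P(Q\mid\mathbf e)=P(Q\mid\mathbf e')$ whenever $P(\mathbf e)>0$. Let $P_0$ give every qualitative node the constant table $0$. Its support contains that of every $P\in\mathcal N$, so there is no witness if $P_0(\mathbf e)=0$.

Suppose that $P_0(\mathbf e)>0$. A witness for $\mathbf e$ is a witness for $\mathbf e'$. Conversely, moving the tables of a witness for $\mathbf e'$ slightly towards those of $P_0$ makes $P(\mathbf e)$ positive and preserves the strict inequality. We can therefore apply Theorem 8(b) to $\mathbf e'$. $\square$

### Two and Three Observations

We reduce from a version of PARTITION whose numbers are short fractions.

**Definition 10** *Given rationals $w_1,\dots,w_n\in(0,1]$ with numerators and denominators in unary,* `RATIONAL-PARTITION` *asks whether $\sum_i\sigma_iw_i=0$ for some $\sigma\in\{-1,1\}^n$.*

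This problem is NP-complete (Wojtczak 2018, Theorem 5). The restriction $w_i\le1$ is obtained by dividing all weights by the largest numerator.

As in de Campos and Cozman (2013), a balanced partition will appear as the peak of a concave function. In our construction, however, the items need no observations of their own. One observation opens a gap between a posterior mean and a prior mean. A chain translates both means by a signed sum of the weights, and any fractional choice of signs changes the gap in the unfavorable direction. One or two final observations then test the position and the size of the gap together. They rely on the following form of Bayes' rule.

**Lemma 11** *Let $|r|<1$, $\gamma=2r/(1+r^2)$ and $\kappa=2r/(1-r^2)$. Let $E$ be a childless node whose only parent is $X$ and whose table is $\gamma z$. If $X$ has mean $-r+\xi$ given some other observations, then $1+\kappa\xi>0$, and also observing $E=1$ changes this mean to*
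$$r+\frac{\xi}{1+\kappa\xi}\;=\;(-r+\xi)+2r-\frac{\kappa\xi^2}{1+\kappa\xi}.\tag{3}$$

**Proof** Bayes' rule sends a mean $x$ to $(x+\gamma)/(1+\gamma x)$. We have $\gamma-r=r(1-\gamma r)$ and $\gamma=\kappa(1-\gamma r)$. For $x=-r+\xi$, these give
$$1+\gamma x=(1-\gamma r)(1+\kappa\xi),\qquad x+\gamma-r(1+\gamma x)=(1-\gamma r)\xi.$$
Both $1+\gamma x$ and $1-\gamma r$ are positive, and the claims follow. $\square$

Fix an instance of `RATIONAL-PARTITION`, and let $\Lambda$ be the product of its denominators. A nonzero signed sum of the weights has absolute value at least $1/\Lambda$. Put
$$N=n+1,\qquad r=\frac1{3N},\qquad \omega=(10N^3\Lambda)^{-2},\qquad \varepsilon=2^{-M},$$
where $M$ is the least positive integer for which $\varepsilon<r\omega/4$. The integer $M$ is polynomially bounded. None of $\Lambda$, $\omega$ and $\varepsilon$ will occur in a table.

**Lemma 12** *For $\eta\in\{1,-1\}$ one can build in polynomial time an SQPN $\mathcal N_\eta$, with numbers in unary and with distinguished nodes $E_1$ and $X_n$, that has the following properties. The network $\mathcal N_1$ is a directed path ending at $X_n$, and $\mathcal N_{-1}$ is a signed polytree with at most three parents per node. To each $P\in\mathcal N_\eta$ there correspond reals $\xi$, $\zeta\ge0$ and $\rho\le\varepsilon$ such that $u=\mathbb E[X_n\mid E_1=1]$ and $v=\mathbb E[X_n]$ satisfy*
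$$u=\eta r+\xi,\qquad u-v=2\eta r-2\zeta+\rho.\tag{4}$$
*For a YES instance, some $P$ has $\xi=\zeta=0$ and $\rho>0$. For a NO instance, every $P$ has $\zeta+\xi^2\ge\omega$.*

**Proof** Both networks start with a directed path of $M$ nodes ending at $E_1$. Its root has mean $-\eta/2$, and its other nodes have table $z/2$. Thus $\mathbb E[E_1]=-\eta\varepsilon$. The node $E_1$ has a child $X_0$ with table $\eta(2z-1)/3$, so that
$$\mathbb E[X_0\mid E_1=1]=\frac\eta3,\qquad \mathbb E[X_0]=-\frac\eta3-\frac{2\varepsilon}3.\tag{5}$$

We next add nodes $X_1,\dots,X_n$. Let $y_i$ be $i+1$ times the mean of $X_i$. The recurrences below hold both with and without conditioning on $E_1=1$. In both constructions they give $y_n=Ky_0+B$, where $K$ and $B$ depend on $P$. We will check three facts.

* (i) Always $|K|\le N$ and $\eta(1-K)\ge0$.
* (ii) There are always signs $\sigma_i$ with $|B-\sum_i\sigma_iw_i|\le3n^2|K-1|$.
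* (iii) For a YES instance, some $P$ has $K=1$ and $B=0$.

*Construction for $\eta=1$.* Add the arcs $X_{i-1}\to Z_i\to X_i$. The node $Z_i$ is qualitative with no assessment, so its table is any $\alpha_iz+\beta_i$ with $|\alpha_i|+|\beta_i|\le1$. The node $X_i$ has table $(iz+w_i)/(i+1)$. Then
$$y_i=\alpha_iy_{i-1}+i\beta_i+w_i.$$
With $K_i=\prod_{j>i}\alpha_j$, we obtain $K=K_0\in[-1,1]$ and $B=\sum_i(w_i+i\beta_i)K_i$. This gives (i).

Let $\sigma_i$ be the sign of $K_i$, taken to be $1$ at zero. Then $|K_i-\sigma_i|=1-|K_i|\le1-|K|$ and $|\beta_i|\le1-|\alpha_i|\le1-|K|$. The error in (ii) is thus at most $(n+n^2)(1-|K|)\le3n^2|K-1|$.

For (iii), take balanced signs with $\sigma_n=1$, negating all of them if necessary. Set $\sigma_0=1$, $\alpha_i=\sigma_{i-1}\sigma_i$ and $\beta_i=0$. Then $K_i=\sigma_i$ for $0\le i\le n$, as required.

*Construction for $\eta=-1$.* The parents of $X_i$ are $X_{i-1}$ and two new ambiguous roots $S_i$ and $T_i$. Its table is
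$$\frac{iz+w_i\operatorname{maj}(z,s,t)}{i+1},$$
where $\operatorname{maj}$ is the majority of three signs. This table is nondecreasing in each parent.

Let $\delta_i=P(S_i\ne T_i)$ and $m_i=(\mathbb E[S_i]+\mathbb E[T_i])/2$. Since $1-2\delta_i=\mathbb E[S_i]\,\mathbb E[T_i]\le m_i^2\le|m_i|$, we have $1-|m_i|\le2\delta_i$. The majority equals $z$ when $s\ne t$ and equals $s$ otherwise, so
$$y_i=(1+w_i\delta_i/i)\,y_{i-1}+m_iw_i.$$
With $K_i=\prod_{j>i}(1+w_j\delta_j/j)$, we obtain $K=K_0$ and $B=\sum_im_iw_iK_i$. Here $1\le K_i\le K\le\prod_{j=1}^n(1+1/j)=N$, which gives (i).

We also have $\sum_iw_i\delta_i\le n(K-1)$. Let $\sigma_i$ be the sign of $m_i$, again $1$ at zero. Then
$$\Big|B-\sum_i\sigma_iw_i\Big|\le\sum_iw_i\big((K_i-1)+(1-|m_i|)\big)\le n(K-1)+2\sum_iw_i\delta_i\le3n(K-1),$$
which gives (ii). For (iii), take balanced signs and let $S_i=T_i=\sigma_i$ with certainty.

*Conclusion for both constructions.* By (5),
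$$u=\eta rK+B/N,\qquad u-v=2\eta rK+2\varepsilon rK.$$
Hence (4) holds with
$$\zeta=\eta r(1-K),\qquad \xi=B/N-\zeta,\qquad \rho=2\varepsilon rK.$$
Fact (i) gives $\zeta\ge0$ and $\rho\le\varepsilon$, and fact (iii) settles YES instances. For a NO instance, fact (ii) and the identity $|K-1|=3N\zeta$ give
$$\frac1\Lambda\le|B|+3n^2|K-1|\le N(|\xi|+\zeta)+9n^2N\zeta\le10N^3\max\{|\xi|,\zeta\}.$$
So $\max\{|\xi|,\zeta\}\ge\sqrt\omega$, and therefore $\zeta+\xi^2\ge\omega$. $\square$

**Theorem 13** *On polytrees, for all fixed $k$ and $d$,* `SQPN-NEGINF` *and* `SQPN-POSINF` *belong to coNP. They are strongly coNP-hard in each of these cases:*

*(a) two observations, in signed polytrees with at most three parents per node;*

*(b) three observations, in rooted trees that consist of a directed path and one extra leaf.*

**Proof** For membership, we certify that a witness exists. The certificate selects at most two nodes in each chain and assigns a value in $\{0,1\}$ to every coordinate of the other chain nodes. The verifier substitutes these values into (2) and then into the polynomial of Lemma 4. What remains has bounded degree, a bounded number of variables, and coefficients of polynomial bit length. The verifier uses Renegar's theorem to test whether it is positive somewhere on its polytope of parameters. Acceptance implies that a witness exists. By Lemma 7, every witness yields an accepted certificate.

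For hardness, take $\gamma$ and $\kappa$ from Lemma 11 with $r=1/(3N)$. The number $\gamma=6N/(9N^2+1)$ has polynomial size in unary. Since $r\le1/6$, we have $2r\le\kappa\le1/2$. Equation (4) gives $|\xi|\le7/6$, so $|\kappa\xi|<1$. Write $\Delta=\mathbb E[Q\mid\mathbf e]-\mathbb E[Q]$. In both reductions all observed values are $+1$, and the evidence always has positive probability.

*(a)* Take $\mathcal N_{-1}$, let $Q=X_n$, and give $Q$ a child $E_2$ with table $\gamma z$. Observe $E_1$ and $E_2$. By (3) and (4),
$$\Delta=u-v+2r-\frac{\kappa\xi^2}{1+\kappa\xi}=\rho-2\zeta-\frac{\kappa\xi^2}{1+\kappa\xi}.\tag{6}$$

*(b)* Extend the path $\mathcal N_1$ by $X_n\to Y\to Q\to E_3$, and add the arc $Y\to E_2$. The new tables are
$$Y:\ \frac{z-3r}2,\qquad Q:\ \frac{2z+r}3,\qquad E_2:\ \gamma z,\qquad E_3:\ -\gamma z.$$
The prior mean of $Q$ is $(v-2r)/3$. We condition on $E_1$, $E_2$ and $E_3$ in turn.

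Given $E_1=1$, the mean of $Y$ is $-r+\xi/2$. By Lemma 11, observing $E_2$ changes it to $r+\xi/(2+\kappa\xi)$. The mean of $Q$ is then $r+y$, where $y=2\xi/(6+3\kappa\xi)$. Lemma 11, with $-r$ in place of $r$, shows that observing $E_3$ changes this mean to
$$-r+\frac y{1-\kappa y}=-r+\frac{2\xi}{6+\kappa\xi}=-r+\frac\xi3-\frac{\kappa\xi^2}{3(6+\kappa\xi)}.$$
Subtracting the prior mean and using (4), we get
$$3\Delta=u-v-2r-\frac{\kappa\xi^2}{6+\kappa\xi}=\rho-2\zeta-\frac{\kappa\xi^2}{6+\kappa\xi}.\tag{7}$$

For a YES instance of `RATIONAL-PARTITION`, Lemma 12 gives a distribution that makes (6), respectively (7), positive. For a NO instance, both expressions are at most
$$\varepsilon-\frac r4(\zeta+\xi^2)\le\varepsilon-\frac{r\omega}4<0$$
for every distribution. So in each network a witness exists exactly when a balanced partition does. $\square$

By Corollary 9, the extra leaf in case (b) cannot be dispensed with unless $\mathsf P=\mathsf{NP}$. Theorems 8 and 13 together cover every pair $(k,d)$, which proves our main result.

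**Theorem 14** *Fix $k,d\ge1$, and consider binary polytree SQPNs with at most $k$ observations and at most $d$ parents per node.*

1. `SQPN-NEGINF` *and* `SQPN-POSINF` *are in P if $k=1$, or if $k=2$ and $d\le2$. Otherwise they are strongly coNP-complete.*
2. *On signed networks, they are in P if $k=1$ or $d\le2$. Otherwise they are strongly coNP-complete.*

### Unboundedly Many Observations

De Campos and Cozman (2013) state membership in coNP with no bound on $k$, using a witness $P$ as the certificate. That argument needs a witness of polynomial bit length, and no such bound is given. Extreme tables do not suffice, because $D$ is not multi-affine. For example, Lemma 11 with $r>0$ describes evidence that strictly raises the mean of an ambiguous root for every prior except the two extreme ones. We do not claim that their statement is false, but the next theorem shows what a proof of it would entail.

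**Theorem 15** *Deciding whether $\sum_{i=1}^n\sqrt{a_i}\ge t$, for positive integers $a_i$ and an integer $t$ given in binary, reduces in polynomial time to* `SQPN-NEGINF` *on signed polytrees with at most two parents per node.*

**Proof** Absorbing the terms with $a_i=1$ into $t$, we may assume that all $a_i\ge2$. For each $i$, take an ambiguous root $X_i$ with a child $E_i$ whose table is $\gamma_iz$, where $\gamma_i=(a_i-1)/(a_i+1)$. Then
$$\gamma_i=\frac{2r_i}{1+r_i^2}\qquad\text{for}\qquad r_i=\frac{\sqrt{a_i}-1}{\sqrt{a_i}+1}.$$
By (3), observing $E_i=1$ increases the mean of $X_i$ by at most $2r_i$, with equality at the prior mean $-r_i$.

Put $\tau=\sum_i(a_i+1)-2t$, $W_0=2|\tau|$ and $W_i=W_{i-1}+a_i-1$. Add a root $E_0$ of mean zero, with a child $Y_0$ whose table is $-\operatorname{sign}(\tau)z$. For $i\ge1$, let $Y_i$ have parents $Y_{i-1}$ and $X_i$, and table $(W_{i-1}y+(a_i-1)x)/W_i$. The query is $Q=Y_n$, and we observe $+1$ at $E_0,\dots,E_n$.

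Both before and after conditioning, the mean of $W_nQ$ equals that of $\sum_i(a_i-1)X_i-2\tau E_0$. The pairs $(X_i,E_i)$ and the root $E_0$ are mutually independent. Since $(a_i-1)r_i=a_i+1-2\sqrt{a_i}$, we obtain
$$\max_{P}\big(\mathbb E[Q\mid\mathbf e]-\mathbb E[Q]\big)=\frac{2\sum_i(a_i-1)r_i-2\tau}{W_n}=\frac4{W_n}\Big(t-\sum_i\sqrt{a_i}\Big).$$
This is nonpositive exactly when $\sum_i\sqrt{a_i}\ge t$. $\square$

Membership in coNP for unbounded $k$ would therefore put the test $\sum_i\sqrt{a_i}<t$ in NP. Whether this test is in NP is a question going back to Garey, Graham, and Johnson (1976), and to our knowledge it remains open. The test is known to lie in the counting hierarchy (Allender et al. 2009).

## Conclusion

We have classified exact inference in binary polytree SQPNs for every fixed bound on the number of observations and on the number of parents. Strong coNP-completeness begins at two observations when three parents are allowed, and at three observations on trees. All remaining cases are tractable. With at most two parents per node, a sign on every arc restores tractability for any fixed number of observations.

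Three questions remain. The exponent in Theorem 8(c) depends on $k$, and we do not know whether this can be avoided. Our reductions use exponentially small differences between posterior and prior, so they do not rule out efficient additive approximation. Finally, the exact complexity class for unboundedly many observations is still to be determined.
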